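\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\it Proof. }}

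\title{\textbf{Uniform central limit theorems for cluster functionals without mixing, with sharp $\tau$-dependence rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a uniform central limit theorem (CLT) for empirical processes of cluster functionals. The dependence assumption concerns only the conditional law of one block given the past, tested on the functionals under study and on their brackets. The result contains the bracketing CLT of Drees and Rootz\'en (2010) for $\beta$-mixing arrays, and it applies to arrays that are not mixing. We show that the $\tau$-dependence condition proposed by Doukhan and G\'omez (2015) is insufficient, and we replace it by a regularity condition and a summability condition in which the sample size does not appear. For bounded classes, the summability condition and the accompanying entropy exponent are both optimal.

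For the non-mixing AR(1)-process we obtain the Gaussian limit of the blocks estimator of the extremal index, for all block lengths and thresholds in the usual range.
\end{abstract}

\section{Introduction}

Empirical processes of cluster functionals were introduced by \citet{DR}, who proved uniform CLTs for them under the $\beta$-mixing condition $(n/r_n)\beta_{n,l_n}\to0$. Here $r_n$ and $l_n$ are the lengths of the big and the small blocks. The later extensions to sliding blocks and to unbounded functionals \citep{KS,DN,CiK,ChK} also rest on $\beta$-mixing. This excludes models as simple as
\begin{equation}\label{AR}
X_k=b^{-1}(X_{k-1}+\xi_k),\qquad \xi_k \text{ i.i.d.\ uniform on }\{0,\dots,b-1\},\quad b\ge2,
\end{equation}
see \citet{Andrews}. Without mixing, \citet{Gomez} treats the finite-dimensional distributions (fidis), under weak dependence rates tied to the sample size. \citet{BZ} discuss a marginal CLT for the tail empirical process under tail adversarial stability, and leave its functional version open.

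The main result of \citet{DG} is a uniform CLT in which $\beta$-mixing is replaced by the condition $r_n\tau_{1,n}(l_n)\to0$ on the coefficient of \citet{DP04}. It cannot hold as stated, because every bounded stationary array satisfies this condition (Remark~\ref{void}). The benchmark for uniform convergence is therefore still the theorem of Drees and Rootz\'en. We prove the following.

\begin{itemize}
\item A uniform CLT under a projective condition (Theorem~\ref{T2}). The bracketing CLT of Drees and Rootz\'en is a special case (Corollary~\ref{beta}).
\item A version for $\tau$-dependent arrays (Theorem~\ref{T3}). Let $v_n$ be the probability of an extreme value. For a bounded class with regularity exponent $\alpha$, the fidis converge if the block covariances converge and
\[
\frac{\tau_{1,n}(l_n)}{v_n}\to0,\qquad \sum_{k\ge1}\Big(\frac{\tau_{1,n}(kr_n)}{v_n}\Big)^{\alpha}\to0 .
\]
Lipschitz functionals have $\alpha=1$, and the usual indicators have $\alpha=1/2$. If $\tau_{1,n}(kr_n)/v_n=O(k^{-a})$, the convergence is uniform over classes with bracketing entropy $O(\eps^{-2\nu})$, $\nu<1-1/(a\alpha)$.
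\item The summability condition and the bound on $\nu$ cannot be improved (Theorem~\ref{T4}).
\end{itemize}
We work with bracketing throughout. The random entropy criterion of \citet{DR} is not treated.

Several ingredients come from the theory of ordinary empirical processes. Adapting the entropy integral of \citet{Oss} to the dependence, with a block length that varies along the chain, is due to \citet{DMR} for $\beta$-mixing sequences; see \citet{DKMW} for geometric strong mixing. Coefficients defined by a supremum over a restricted class of test functions go back to \citet{DP05}, and appear in the maximal inequalities of \citet{Pouzo}. Bracketing theorems for non-mixing sequences were proved by \citet{DDT}, under moment bounds for smooth functions, and by \citet{PR}, who use martingales under functional dependence and H\"older conditions on conditional moments. Our proof chains the lower and the upper brackets separately. It then needs only lower tail bounds for sums of nonnegative variables. For independent variables these require nothing but second moments \citep{Maurer}, and Lemma~\ref{max} is a dependent counterpart of this fact.

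Section 2 fixes the notation and the dependence coefficients. Section 3 states the limit theorems and applies them to the extremal index. Section 4 treats the model \eqref{AR} and the examples that show optimality. The proofs are in the Appendix.

\section{Basic definitions and notations}

\subsection{Empirical processes of cluster functionals}

Let $E\subseteq\RR^d$ be a Borel set containing $0$, and let $E_\cup=\bigcup_{r\ge1}E^r$. The \textbf{core} of $x\in E_\cup$ is what remains after deleting its initial and final zeros. A \textbf{cluster functional} is a measurable map $f:E_\cup\to\RR$ that depends only on the core and vanishes on null vectors. We write $x^{[k]}=(x_1,\dots,x_k)$.

Let $(X_{n,i})_{1\le i\le n}$ be a row-wise stationary $E$-valued array, and let $v_n=\PP\{X_{n,1}\ne0\}$. The $n$-th row is cut into $m_n=\lfloor n/r_n\rfloor$ blocks $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$, and $Y_n=Y_{n,1}$. Put
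\[
K_n=nv_n,\qquad p_n=r_nv_n,\qquad \mu_n(h)=p_n^{-1}\,\EE h(Y_n),
\]
\[
Z_n(h)=K_n^{-1/2}\sum_{j=1}^{m_n}\big(h(Y_{n,j})-\EE h(Y_n)\big).
\]
We study $(Z_n(f))_{f\in\mc F}$ for a class $\mc F$ of cluster functionals. Two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(B.1)}] $l_n\to\infty$, $l_n=o(r_n)$, $p_n\to0$ and $K_n\to\infty$.
\item[\textbf{(T.1)}] $\EE f(Y_n)^2<\infty$ and $|f|\le F$ for all $f\in\mc F$, where $F$ is finite, measurable and zero on null vectors.
\end{itemize}
We take $n$ so large that $l_n<r_n$ and $p_n\le1\le K_n$. Note that $m_np_n\le K_n$ and $m_np_n\sim K_n$. Since $\PP\{Y_n\neq0\}\le p_n$,
\begin{equation}\label{CS}
\mu_n(|h|)\le\mu_n(h^2)^{1/2}\qquad\text{whenever }h(0)=0 .
\end{equation}
A bar denotes truncation: $\bar h=(h\wedge\sqrt{K_n})\vee(-\sqrt{K_n})$. Constants $C$ do not depend on $n$.

\subsection{Brackets and dependence coefficients}

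For each $n$ fix a class $\mc H_n\supseteq\mc F$ of measurable functions on $E^{r_n}$, all bounded in absolute value by $F$. The \textbf{bracketing number} $N_n(\eps)$ is the least number of brackets $[h^-,h^+]=\{f:h^-\le f\le h^+\}$ that cover $\mc F$, with $h^\pm\in\mc H_n$ and $\mu_n((h^+-h^-)^2)\le\eps^2$. The largest choice of $\mc H_n$ gives the usual bracketing number. In our examples $\mc H_n=\mc F$.

Let $\mc M_{n,i}=\sigma(X_{n,1},\dots,X_{n,i})$. This $\sigma$-field is trivial for $i\le0$.

\begin{defi}
For $w\ge1$, let $\Lambda_{n,w}$ be the set of measurable $\psi$ on $E^{r_n}$ such that $|\psi|\le\bar F$ and
\[
|\psi(x)-\psi(y)|\le\sum_kw_k\,|h_k(x)-h_k(y)|\qquad\text{for all }x,y,
\]
for finitely many $h_k\in\mc H_n$ and weights $w_k\ge0$ with $\sum_k w_k\le w$. For integers $t\ge1$ put
\begin{align*}
\omega_{n,j,w}(t)&=\operatorname*{ess\,sup}_{\psi\in\Lambda_{n,w}}\big|\EE[\psi(Y_{n,j})\mid\mc M_{n,(j-1)r_n-t}]-\EE\psi(Y_n)\big|,\\
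\gamma_{n,w}(t)&=p_n^{-1}\max_{j\le m_n}\EE\,\omega_{n,j,w}(t),\\
\Gamma_n(t)&=\min_{M\ge1}\big\{M\gamma_{n,1}(t)+\mu_n(\bar F^2\ind\{\bar F>M\})\big\}.
\end{align*}
\end{defi}
The minimum is attained in $[1,\sqrt{K_n}]$, by lower semicontinuity. By Jensen's inequality, $\gamma_{n,w}$ and $\Gamma_n$ are non-increasing in $t$. They vanish for $t\ge m_nr_n$, and
\begin{equation}\label{basic}
\gamma_{n,1}\le\gamma_{n,w}\le w\gamma_{n,1},\qquad \gamma_{n,1}\le\Gamma_n\le\sqrt{K_n}\,\gamma_{n,1}.
\end{equation}
If $F\le1$, then $\Gamma_n=\gamma_{n,1}$.

Equip $E^s$ with the distance $d(x,y)=\sum_i\|x_i-y_i\|$. For integrable $Y$, let
\[
\tau_1(\mc M,Y)=\EE\sup_{\psi}\big|\EE[\psi(Y)\mid\mc M]-\EE\psi(Y)\big|,
\]
where $\psi$ runs over the $1$-Lipschitz functions. For an integrable array put, as in \citet{DG},
\[
\tau_{1,n}(t)=\sup\big\{s^{-1}\tau_1\big(\mc M_{n,i},(X_{n,j_1},\dots,X_{n,j_s})\big):\ s\ge1,\ i+t\le j_1<\dots<j_s\le n\big\}.
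\]
Larger $\sigma$-fields give larger coefficients. We shall use the normalized coefficient
\[
\tau_n^*(t)=\tau_{1,n}(t)/v_n .
\]

\begin{rem}\label{void}\rm
The normalization is needed. One always has $\tau_{1,n}(t)\le2\EE\|X_{n,1}\|$. For a bounded array this is $O(v_n)$, so condition (D.1) of \citet{DG}, $r_n\tau_{1,n}(l_n)\to0$, follows from (B.1).

Now let $X_i=\Theta U_i$, where the $U_i$ are i.i.d.\ uniform on $[0,1]$ and $\Theta$ is an independent Bernoulli$(1/2)$ variable. Take $X_{n,i}=(X_i-1+2v_n)_+/(2v_n)$ and the single functional $f(x)=\ind\{x\ne0\}$. Then $\EE f(Y_n)\sim p_n$, and all the assumptions of Theorems 1--3 of that paper hold. But $Z_n(f)\sim-\sqrt{K_n}$ on the event $\{\Theta=0\}$.
\end{rem}

\section{Central limit theorems for cluster functionals}

\subsection{Fidis convergence}

Our dependence assumption is the following.
\begin{itemize}
\item[\textbf{(D)}] There are integers $q_n\ge1$ such that
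\[
\Gamma_n(l_n)+\sum_{k=1}^{q_n-1}\Gamma_n(kr_n)+\sqrt{K_n}\,\gamma_{n,\log(eK_n)}(q_nr_n)\longrightarrow0 .
\]
\end{itemize}
The sum is empty for $q_n=1$, and the last term is zero for $q_n=m_n$. The other assumptions concern the law of a single block. They are required for all $f,g\in\mc F$ and $\eps>0$.
\begin{itemize}
\item[\textbf{(C.1)}] $\EE\big[(f(Y_n)-\EE f(Y_n))^2\ind\{|f(Y_n)-\EE f(Y_n)|>\eps\sqrt{K_n}\}\big]=o(p_n)$.
\item[\textbf{(C.2)}] $p_n^{-1}\Cov(f(Y_n),g(Y_n))\to c(f,g)$.
\item[\textbf{(C.3)}] There are measurable $f_n'$ with $\EE\big[(f(Y_n)-f'_n(Y_n^{[r_n-l_n]}))^2\wedge K_n\big]=o(p_n)$.
\item[\textbf{(T.2)}] $\sqrt{K_n}\,\mu_n(F\ind\{F>\eps\sqrt{K_n}\})\to0$.
\end{itemize}
These are the conditions of \citet{DR}, except that their small-block condition is (C.3) with the particular choice $f_n'=f+\EE[f(Y_n)-f(Y_n^{[r_n-l_n]})]$.

\begin{theo}\label{T1}
Under (D), (C.1)--(C.3) and (T.2), the fidis of $(Z_n(f))_{f\in\mc F}$ converge to those of a centered Gaussian process $Z$ with covariance function $c$.
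\end{theo}

\subsection{Uniform convergence}

With $q_n$ as in (D) and $0<x\le1$, let $\eps_n(x)\in(0,x]$ be the unique positive solution of
\begin{equation}\label{radius}
\eps^2+\sum_{k=1}^{q_n-1}\min\big\{\eps^2,\ \log(e/x)\,\Gamma_n(kr_n)\big\}=x^2 .
\end{equation}
It increases with $x$. If $q_n=1$, then $\eps_n(x)=x$.
\begin{itemize}
\item[\textbf{(T.3)}] $\mc F$ is totally bounded for a semi-metric $\rho$ such that
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\rho(f,g)<\delta}\mu_n((f-g)^2)=0.
\]
\item[\textbf{(T.4$^*$)}] $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}J_n(\delta)=0$, where $\displaystyle J_n(\delta)=\int_0^\delta\sqrt{\log N_n(\eps_n(x))}\,dx$.
\end{itemize}
We write \textbf{(T.4)} for the classical condition, in which $\eps_n(x)$ is replaced by $x$.

\begin{theo}\label{T2}
Under (D), (T.2), (T.3) and (T.4$^*$), the process $Z_n$ is asymptotically $\rho$-equicontinuous. If also (C.1)--(C.3) hold, then $Z_n$ converges weakly to $Z$ in $\ell^\infty(\mc F)$.
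\end{theo}

Let $\beta_{n,t}$ be the $\beta$-mixing coefficient of the $n$-th row for a gap of $t$ observations. The CLT in Theorem 2.8 of \citet{DR} is recovered as follows.

\begin{coro}\label{beta}
If $(n/r_n)\beta_{n,l_n}\to0$, then (D) holds with $q_n=1$ and with the largest choice of $\mc H_n$. Hence (C.1)--(C.3), (T.2), (T.3) and (T.4), with the usual bracketing numbers, imply weak convergence in $\ell^\infty(\mc F)$.
\end{coro}

\subsection{The $\tau$-dependent case}

The coefficient $\tau$ does not detect dependence at small spatial scales, so some regularity of the functionals is needed (see Remark~\ref{need}). Regularity in the mean is enough. Let $\alpha\in(0,1]$.
\begin{itemize}
\item[\textbf{(R$_\alpha$)}] For all $n$, $z>0$ and $h\in\mc H_n$,
\[
|h(x)-h(y)|\le Cz^{\alpha-1}d(x,y)+B_{n,z}(x)+B_{n,z,h}(y),\qquad x,y\in E^{r_n},
\]
where $B_{n,z}$ and $B_{n,z,h}$ are nonnegative and measurable, and $\mu_n(B_{n,z}+B_{n,z,h})\le Cz^\alpha$.
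\end{itemize}

\begin{exa}\label{reg}\rm
Uniformly Lipschitz classes satisfy (R$_1$). Next let $E\subseteq[0,\infty)$, and suppose that each $h\in\mc H_n$ has a level $t_h\ge0$ such that
\[
|h(x)-h(y)|\le\sum_i|\ind\{x_i>t_h\}-\ind\{y_i>t_h\}|.
\]
This covers the number of excesses over $t_h$ and every $[0,1]$-valued function of their positions. With $\delta=z^{1-\alpha}$, the $i$-th term is at most
\[
\delta^{-1}|x_i-y_i|+\ind\{0<x_i<\delta\}+\ind\{y_i>0,\ |y_i-t_h|<\delta\}.
\]
So (R$_\alpha$) holds as soon as
\begin{equation}\label{conc}
\PP\{X_{n,1}>0,\ |X_{n,1}-t|<z^{1-\alpha}\}\le Cv_nz^\alpha
\end{equation}
for all $z>0$, for $t=0$ and for all $t=t_h$. If the conditional densities of $X_{n,1}$ given $X_{n,1}>0$ are uniformly bounded, then \eqref{conc} holds with $\alpha=1/2$.
\end{exa}

\begin{theo}\label{T3}
Assume (R$_\alpha$), (C.2) and $\tau_n^*(l_n)\to0$. Assume also that either $F$ is bounded, and put $\alpha'=\alpha$, or that $\sup_n\mu_n(F^\kappa)<\infty$ for some $\kappa>2$, and put $\alpha'=\alpha(\kappa-2)/(\kappa-1)$.
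\begin{itemize}
\item[(i)] If $\sum_{k\ge1}\tau_n^*(kr_n)^{\alpha'}\to0$, then the fidis of $Z_n$ converge to those of $Z$.
\item[(ii)] Suppose that (T.3) holds and that, for all $k\ge1$ and $0<\eps\le1$,
\[
\tau_n^*(kr_n)\le Ck^{-a},\qquad\log N_n(\eps)\le C\eps^{-2\nu},\qquad\text{where } a\alpha'>1,\quad 0<\nu<1-\frac1{a\alpha'} .
\]
Then $Z_n$ converges weakly to $Z$ in $\ell^\infty(\mc F)$.
\item[(iii)] The same conclusion holds under (T.3), (T.4) and $\sqrt{K_n}\,\log(K_n)\,\tau_n^*(r_n)^\alpha\to0$.
\end{itemize}
\end{theo}

\begin{rem}\rm
Let $X_{n,i}=(X_i-u_n)_+/\sigma_n$, where $(X_i)$ is stationary with $\tau_1$-coefficients $O(t^{-a})$. Then $\tau_n^*(t)\le Ct^{-a}/(\sigma_nv_n)$. So the assumptions on $\tau_n^*$ in (ii) hold, for a suitable $l_n$, whenever $\sigma_nv_nr_n^a\to\infty$. This relates the block length to the threshold only. In particular $v_n$ may tend to zero arbitrarily slowly.
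\end{rem}

\subsection{Application: blocks estimator of the extremal index}\label{app}

Let $(X_i)$ be stationary with uniform marginals on $[0,1]$, and let $X_{n,i}=(X_i-1+v_n)_+/v_n$. Let $\mc F$ consist of the functionals
\[
f_t(x)=\ind\{\max_ix_i>1-t\},\qquad g_t(x)=\sum_i\ind\{x_i>1-t\},\qquad 0\le t\le1 .
\]
The blocks estimator and its pre-asymptotic target are
\[
\widehat\theta_{n,t}=\frac{\sum_jf_t(Y_{n,j})}{\sum_jg_t(Y_{n,j})},\qquad\theta_{n,t}=\frac{\mu_n(f_t)}t .
\]
\citet{Drees} studied this process under $\beta$-mixing.

\begin{coro}\label{index}
Assume (C.2), $\sup_n\mu_n(g_1^\kappa)<\infty$ for some $\kappa>2$, $\tau_n^*(l_n)\to0$, and $\tau_n^*(kr_n)\le Ck^{-a}$ with $a>2(\kappa-1)/(\kappa-2)$. Then $Z_n$ converges weakly to $Z$ in $\ell^\infty(\mc F)$. If moreover $\theta_{n,t}\to\theta$ for all $t\in(0,1]$, then for every $t_0\in(0,1)$
\[
\sqrt{nv_n}\;t\,(\widehat\theta_{n,t}-\theta_{n,t})\longrightarrow Z(f_t)-\theta Z(g_t)\qquad\text{weakly in }\ell^\infty([t_0,1]).
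\]
\end{coro}

\section{Examples}

\subsection{The non-mixing AR(1)-process}

The stationary solution of \eqref{AR} has uniform marginals. We keep the notation of Section~\ref{app}.

\begin{prop}\label{ARprop}
For the process \eqref{AR}, let $r_n\to\infty$, $r_nv_n\to0$ and $nv_n\to\infty$. Then $\tau_n^*(t)\le Cb^{-t/4}$ for all $t\ge1$, and the conclusions of Corollary~\ref{index} hold with $\theta=1-1/b$ and
\[
Z(f_t)=\sqrt\theta\,\mathbb B(t),\qquad Z(g_t)=\sqrt\theta\,\sum_{k\ge0}\mathbb B(tb^{-k}),
\]
where $\mathbb B$ is a standard Brownian motion. In particular, $\sqrt{nv_n}\,(\widehat\theta_{n,1}-\theta_{n,1})$ converges in law to $\mc N(0,(b-1)/b^2)$.
\end{prop}

\subsection{Optimality of the conditions}

\begin{theo}\label{T4}
Let $\alpha\in(0,1]$. In each case below there are a $[0,1]$-valued array and a class $\mc F=\mc H_n$ of $\{0,1\}$-valued cluster functionals that satisfy (R$_\alpha$), (C.2), (T.3) and $\tau_n^*(l_n)\to0$, and have the stated properties.
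\begin{itemize}
\item[(a)] Let $(t_k)$ be positive and non-increasing with $\sum_kt_k^\alpha=\infty$, and let $l_n,r_n,v_n$ be any sequences satisfying (B.1). Then $\mc F=\{f\}$ and $\tau_n^*(kr_n)\le t_k$ for all $k\ge1$ once $n$ is large, but $|Z_n(f)|\to\infty$ in probability.
\item[(b)] Let $a\alpha>1$ and $1-1/(a\alpha)<\nu<1$. Then, for suitable sequences satisfying (B.1),
\[
\tau_n^*(kr_n)\le Ck^{-a},\qquad\log N_n(\eps)\le C\eps^{-2\nu},\qquad\sqrt{K_n}\,\tau_n^*(r_n)^\alpha\le C\log K_n,
\]
but $\sup_{f\in\mc F}Z_n(f)\to\infty$ in probability.
\end{itemize}
\end{theo}

Thus, for bounded classes in the setting of Theorem~\ref{T3}, a non-increasing bound $\tau_n^*(kr_n)\le t_k$ guarantees fidis convergence \emph{if and only if} $\sum_kt_k^\alpha<\infty$. The ``if'' part follows from Theorem~\ref{T3}(i) by dominated convergence. Part (b) shows that the threshold for $\nu$ in Theorem~\ref{T3}(ii) is exact, and that the rate in Theorem~\ref{T3}(iii) is optimal up to logarithmic factors. We do not decide the critical case $\nu=1-1/(a\alpha)$, and we do not claim that $\alpha'$ is optimal for unbounded classes.

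\begin{rem}\label{need}\rm
In (a) the functional is $f(x)=\ind\{x\ne0\}$. Multiplying the $n$-th row by a small constant leaves $Z_n(f)$ unchanged and makes $\tau_n^*$ as small as we wish. So no rate for $\tau$ suffices without an assumption such as (R$_\alpha$).
\end{rem}

\appendix
\section*{Appendix. Coupling and proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}

We drop the index $n$ where no confusion can arise.

\subsection{Coupling}

We use the coupling lemma of \citet{DP04}, in the form of Lemma 5.3 of \citet{Book}. It states that, after adjoining an independent uniform variable, there is a copy $Y^*$ of $Y$ that is independent of $\mc M$ and satisfies $\EE\,d(Y,Y^*)=\tau_1(\mc M,Y)$.

\begin{lem}\label{tau}
Under (R$_\alpha$), $\gamma_{n,1}(t)\le C\tau_n^*(t)^\alpha$.
\end{lem}
\pf Take $Y=Y_j$ and $\mc M=\mc M_{(j-1)r-t}$, so that $\EE\,d(Y,Y^*)\le p\,\tau^*(t)$. Let $\psi\in\Lambda_1$. Since $Y^*$ is independent of $\mc M$,
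\begin{align*}
|\EE[\psi(Y)\mid\mc M]-\EE\psi(Y)|&\le\EE\big[|\psi(Y)-\psi(Y^*)|\;\big|\;\mc M\big]\\
&\le\EE[Cz^{\alpha-1}d(Y,Y^*)+B_z(Y)\mid\mc M]+Cpz^\alpha .
\end{align*}
The right side does not depend on $\psi$. Hence $\gamma_1(t)\le Cz^{\alpha-1}\tau^*(t)+2Cz^\alpha$. Let $z\downarrow\tau^*(t)$. \fin

\subsection{Comparison with independent blocks}

The next lemma is a variant of the covariance inequality of \citet{DD}.

\begin{lem}\label{cov}
For $\psi\in\Lambda_1$, $i,j\le m$ and $t\ge1$,
\[
\EE\Big[\bar F(Y_i)\,\big|\EE[\psi(Y_j)\mid\mc M_{(j-1)r-t}]-\EE\psi(Y_j)\big|\Big]\le4p\,\Gamma(t).
\]
\end{lem}
\pf Let $M$ attain the minimum in $\Gamma(t)$. The event $\{\bar F(Y_i)\le M\}$ contributes at most $Mp\gamma_1(t)$. On its complement, bound the absolute value by $\EE[\bar F(Y_j)\mid\mc M_{(j-1)r-t}]+\EE\bar F(Y_j)$. For $x,y\ge0$,
\[
xy\ind\{x>M\}\le x^2\ind\{x>M\}+(y^2-M^2)_+ ,
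\]
and the last term is convex in $y$. By Jensen's inequality, each of the two summands contributes at most $2p\,\mu(\bar F^2\ind\{\bar F>M\})$. \fin

The telescoping argument below follows the Lindeberg method of \citet{Rio}.

\begin{lem}\label{cf}
Assume (D). Let $h_n\in\Lambda_{n,1}$, $I_n\subseteq\{1,\dots,m_n\}$ and $S_n=K_n^{-1/2}\sum_{j\in I_n}h_n(Y_{n,j})$. Let $S_n^*$ be the same sum over independent copies of $Y_n$. Then $\EE e^{\mathrm iuS_n}-\EE e^{\mathrm iuS_n^*}\to0$ for every $u\in\RR$, in each of the following cases:
\begin{itemize}
\item[(a)] $I_n$ contains no two consecutive integers;
\item[(b)] $\Var h_n(Y_n)=O(p_n)$, and $\EE(h_n(Y_n)-h'_n(Y_n^{[r_n-l_n]}))^2=o(p_n)$ for some measurable $h_n'$.
\end{itemize}
\end{lem}
\pf Let $u\ne0$. Put $\zeta_j=\exp(\mathrm iuh(Y_j)/\sqrt K)-1$ for $j\in I$, and $\zeta_j=0$ for all other $j\in\ZZ$. Put $\tilde\zeta_j=\zeta_j-\EE\zeta_j$ and $P_j=\prod_{i\le j}(1+\zeta_i)$, so that $|P_j|=1$. We have
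\[
\EE P_j-\EE P_{j-1}\,\EE(1+\zeta_j)=\EE P_{j-1}\tilde\zeta_j .
\]
So the difference of the characteristic functions has modulus at most $\sum_{j\in I}|\EE P_{j-1}\tilde\zeta_j|$. Write
\[
P_{j-1}=P_{j-q-1}+\sum_{k=1}^qP_{j-k-1}\zeta_{j-k}.
\]
As functions of $Y_j$, the real and imaginary parts of $\sqrt K\zeta_j/u$ lie in $\Lambda_1$, and $|\zeta_j|\le|u|\bar F(Y_j)/\sqrt K$. The definition of $\gamma_1$ and Lemma~\ref{cov} give, for $2\le k\le q$,
\[
|\EE P_{j-q-1}\tilde\zeta_j|\le\frac{2|u|p}{\sqrt K}\gamma_1(qr),\qquad
|\EE P_{j-k-1}\zeta_{j-k}\tilde\zeta_j|\le\frac{8u^2p}K\,\Gamma((k-1)r).
\]
By (D) and $mp\le K$, the sum of these terms over $j$ and $k$ tends to zero.

In case (a) the terms with $k=1$ vanish. In case (b), let $V=P_{j-2}\zeta_{j-1}$ and $\mc M=\mc M_{(j-1)r-l}$. Then
\[
\EE V\tilde\zeta_j=\EE\big[(V-\EE[V\mid\mc M])\tilde\zeta_j\big]+\EE\big[V\,\EE[\tilde\zeta_j\mid\mc M]\big].
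\]
By Lemma~\ref{cov}, the second term has modulus at most $8u^2p\,\Gamma(l)/K$. Replacing $h(Y_{j-1})$ by $h'(Y_{j-1}^{[r-l]})$ in $V$ gives an $\mc M$-measurable variable, so $\EE|V-\EE[V\mid\mc M]|^2=o(p/K)$. Also $\EE|\tilde\zeta_j|^2=O(p/K)$. Hence $\EE V\tilde\zeta_j=o(p/K)$ uniformly in $j$, which suffices. \fin

\subsection{Proof of Theorem \ref{T1}}

By (T.2),
\begin{equation}\label{trunc}
\EE^*\sup_{f\in\mc F}|Z_n(f)-Z_n(\bar f)|\le2\sqrt K\,\mu(F\ind\{F>\sqrt K\})\to0,
\end{equation}
where $\EE^*$ is the outer expectation. The same bound holds for independent blocks.

Let $f_1,\dots,f_k\in\mc F$ and $\sum_i|t_i|\le1$. Then $h_n=\sum_it_i\bar f_i$ lies in $\Lambda_{n,1}$. Truncation does not increase variances, and $(\bar x-\bar y)^2\le4((x-y)^2\wedge K)$. So (C.2) and (C.3) show that Lemma~\ref{cf}(b) applies. Together with \eqref{trunc}, it shows that $\sum_it_iZ_n(f_i)$ has the same limit in law as for independent blocks. By (C.1), (C.2) and Lindeberg's theorem, this limit is $\sum_it_iZ(f_i)$. The Cram\'er--Wold device ends the proof. \fin

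\subsection{A one-sided maximal inequality}

For an integer $Q\ge1$, split $\{1,\dots,m\}$ into the groups $I_s=\{j\le m:(s-1)Q<j\le sQ\}$, $s\ge1$. Put $\mc A_s=\mc M_{(s-2)Qr}$ and
\[
R_Q(\psi)=K^{-1/2}\sum_s\sum_{j\in I_s}\big(\EE\psi(Y_j)-\EE[\psi(Y_j)\mid\mc A_s]\big).
\]
This is linear in $\psi$. For $j\in I_s$ we have $\mc A_s\subseteq\mc M_{(j-1)r-Qr}$. Hence, for every finite $\mc G\subseteq\Lambda_w$,
\begin{equation}\label{R}
\EE\max_{\psi\in\mc G}|R_Q(\psi)|\le\sqrt K\,\gamma_w(Qr).
\end{equation}

\begin{lem}\label{max}
Let the integer $q\ge1$ and the numbers $w\ge1$, $0<\eps\le1$, $\sigma>0$ satisfy
\[
\sigma^2\ge\eps^2+\sum_{k=1}^{q-1}\min\{\eps^2,w\Gamma(kr)\}.
\]
Let $\mc G\subseteq\Lambda_w$ be a finite nonempty set of nonnegative functions with $\mu(g^2)\le\eps^2$, and let $H=1+\log|\mc G|$. Then there are a non-random $1$-Lipschitz function $\phi$ with $\phi(0)=0$ and a random variable $A\ge0$ such that
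\[
\EE A\le15\sigma\sqrt H,\qquad -Z_n(g)\le A+R_q(\phi\circ g)\quad\text{for all }g\in\mc G .
\]
\end{lem}
\pf Put $\lambda=\sqrt H/(\sigma\sqrt K)$. In Steps 1--3 we take an integer $Q$ with $1\le Q\le q$ and $\lambda Q\eps\le1$, and prove the assertion with $R_Q$ in place of $R_q$ and $14$ in place of $15$.

\smallskip\noindent{\it Step 1: truncation.}
Define levels $M_k$ for $0\le k<Q$. If $k\ge2$ and $w\Gamma((k-1)r)<\eps^2$, let $M_k$ attain the minimum in $\Gamma((k-1)r)$. Otherwise let $M_k=0$. For $x\ge0$ put
\[
\chi_k(x)=(x^2-M_k^2)_+,\qquad\Phi=\sum_{k=0}^{Q-1}\chi_k,\qquad U_j=\sum_{k=2}^{Q-1}M_k\,\omega_{j,w}((k-1)r).
\]
None of these depends on $g$. The variables $U_j$ play the role of the weight function of \citet{Viennet}. Since $0\le g\le\bar F$, the choice of the $M_k$ and \eqref{basic} give
\begin{equation}\label{budget}
\mu(\Phi\circ g)\le2\sigma^2\quad(g\in\mc G),\qquad\EE U_j\le p\sigma^2 .
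\end{equation}
The function $\Phi$ is convex and increasing, with $\Phi(0)=0$ and $\Phi(x)\ge x^2$. Let $T$ be the first point at which its right derivative is at least $1/\lambda$. Then $\lambda\Phi$ is $1$-Lipschitz on $[0,T]$, and
\begin{equation}\label{bias}
(x-T)_+\le\lambda\Phi(x).
\end{equation}
The function $\phi(x)=x\wedge T-2\lambda\Phi(x\wedge T)$ is therefore $1$-Lipschitz, and $\phi(0)=0$.

\smallskip\noindent{\it Step 2: conditional second moments.}
Fix $g\in\mc G$. Put $\eta_j=g(Y_j)\wedge T$, $e_0=\EE\eta_1$ and $D_s=\sum_{j\in I_s}(e_0-\eta_j)$. Let $i$ and $j=i+k$ lie in $I_s$, with $k\ge0$. Split $\eta=\eta'+\eta''$, where $\eta'=\eta\wedge M_k$, and let $e'$ and $e''$ be the means of the two parts. Then
\begin{align*}
(\eta_i-e_0)(\eta_j-e_0)&=(\eta_i'-e')(\eta_j-e_0)+(\eta_i''-e'')(\eta_j'-e')+(\eta_i''-e'')(\eta_j''-e'')\\
&\le(\eta_i'-e')(\eta_j-e_0)+M_k(\eta_i''+e'')+\tfrac12(\eta_i'')^2+\tfrac12(\eta_j'')^2+(e'')^2\\
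&\le(\eta_i'-e')(\eta_j-e_0)+\tfrac12\chi_k(\eta_i)+\tfrac12\chi_k(\eta_j)+\EE\chi_k(\eta_1),
\end{align*}
because $\chi_k(\eta)=(\eta'')^2+2M_k\eta''$. The first term vanishes if $M_k=0$. Otherwise its conditional expectation given $\mc M_{ir}\supseteq\mc A_s$ is at most $M_k\,\omega_{j,w}((k-1)r)$, since $|\eta_i'-e'|\le M_k$ and $g\wedge T\in\Lambda_w$. Summing these nonnegative bounds over all pairs gives
\begin{equation}\label{var}
\EE[D_s^2\mid\mc A_s]\le2\sum_{j\in I_s}\big(\EE[\Phi(\eta_j)+U_j\mid\mc A_s]+\EE\Phi(\eta_1)\big).
\end{equation}

\smallskip\noindent{\it Step 3: exponential supermartingales.}
By \eqref{CS}, $\lambda D_s\le\lambda Qe_0\le\lambda Qp\eps\le1$. We have $e^x\le1+x+x^2$ for $x\le1$. So \eqref{var}, the definition of $\phi$ and \eqref{budget} give
\begin{align*}
\log\EE[e^{\lambda D_s}\mid\mc A_s]&\le\lambda\EE[D_s\mid\mc A_s]+\lambda^2\EE[D_s^2\mid\mc A_s]\\
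&\le\lambda\sum_{j\in I_s}\big(\EE\phi(g(Y_j))-\EE[\phi(g(Y_j))\mid\mc A_s]\big)+\lambda^2\sum_{j\in I_s}\big(8p\sigma^2+2\EE[U_j\mid\mc A_s]\big).
\end{align*}
Call the last expression $L_s$. Both $L_s$ and $D_{s-2}$ are $\mc A_s$-measurable. Hence $\exp\sum_s(\lambda D_s-L_s)$ has expectation at most one when $s$ runs over the indices of one parity. For $\iota=0,1$ let
\[
W_\iota=\max_{g\in\mc G}\Big(\sum_{s\equiv\iota\ (\mathrm{mod}\ 2)}(\lambda D_s-L_s)\Big)_+ .
\]
By Jensen's inequality, $\EE W_\iota\le\log(1+|\mc G|)\le H$. By \eqref{bias} and \eqref{budget},
\begin{align*}
-\sqrt K\,Z_n(g)&\le\sum_sD_s+2\lambda K\sigma^2\\
&\le\sqrt K\,R_Q(\phi\circ g)+\frac{W_0+W_1}\lambda+10\lambda K\sigma^2+2\lambda\sum_s\sum_{j\in I_s}\EE[U_j\mid\mc A_s].
\end{align*}
The last three terms are nonnegative and do not depend on $g$. The expectation of their sum is at most $2H/\lambda+12\lambda K\sigma^2=14\sigma\sqrt{HK}$, as claimed.

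\smallskip\noindent{\it Step 4: choice of $Q$.}
Let $Q=\min\{q,\lfloor1/(\lambda\eps)\rfloor\}$. If $Q=q$, we are done. Otherwise $Q\le q-1$ and $Q+1>1/(\lambda\eps)$. Recall that $\Gamma$ is non-increasing and that $\lambda\sqrt K\sigma^2=\sigma\sqrt H$.

Suppose that $Q=0$ or $\eps^2\le w\Gamma(Qr)$. Then $\sigma^2\ge(Q+1)\eps^2\ge\eps/\lambda$. Since $g\ge0$,
\[
-Z_n(g)\le\sqrt K\mu(g)\le\sqrt K\eps\le\sigma\sqrt H,
\]
and the lemma holds with $\phi=0$.

In the remaining case $\sigma^2\ge(Q+1)w\Gamma(Qr)\ge\gamma_w(Qr)/\lambda$. By \eqref{R}, $\EE\max_g|R_Q(\phi\circ g)|\le\sigma\sqrt H$. Add this maximum to the variable obtained in Step 3. The lemma then holds with the zero function in place of $\phi$. \fin

\subsection{Proof of Theorem \ref{T2}}

By \eqref{trunc} we may work with $Z_n(\bar f)$. Fix $\delta=2^{-s_0}$, with $s_0\ge1$ and $\limsup_nJ_n(\delta)<\infty$. Let $n$ be so large that $J_n(\delta)<\infty$ and $S=\lceil\log_2K\rceil>s_0$. For $s_0\le s\le S$ put $\eps_s=\eps_n(2^{-s})$, and cover $\mc F$ by $N_s=N_n(\eps_s)$ brackets. Assign to each $f\in\mc F$ a bracket of level $s$ that contains it. Let $h_{s,f}^-\le\bar f\le h_{s,f}^+$ be its \emph{truncated} endpoints.

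\smallskip\noindent{\it Step 1: two monotone chains.}
Put $\ell_{s,f}=\max_{s_0\le i\le s}h_{i,f}^-$, and $g_{s,f}=(\ell_{s,f}-\ell_{s-1,f})/2$ for $s>s_0$. Then
\begin{equation}\label{chain}
\bar f=h_{s_0,f}^-+2\sum_{s=s_0+1}^Sg_{s,f}+(\bar f-\ell_{S,f}).
\end{equation}
Moreover $0\le g_{s,f}\le h_{s-1,f}^+-h_{s-1,f}^-$ and $\sum_sg_{s,f}\le\bar F$. Since $g_{s,f}=(h^-_{s,f}-\ell_{s-1,f})_+/2$,
\[
|g_{s,f}(x)-g_{s,f}(y)|\le\frac12\sum_{i=s_0}^s|h_{i,f}^-(x)-h_{i,f}^-(y)|.
\]
As $s/2\le w_s:=\log(e2^{s-1})$, we get $g_{s,f}\in\Lambda_{w_s}$. There are at most $N_{s_0}\cdots N_s$ distinct functions $g_{s,f}$. By \eqref{radius}, Lemma~\ref{max} applies to them with $w=w_s$, $\eps=\eps_{s-1}$ and $\sigma=2^{1-s}$. It yields $\phi_s$ and $A_s$ with
\[
\sum_s\EE A_s\le15\sum_{s=s_0+1}^S2^{1-s}\Big(1+\sum_{i=s_0}^s\sqrt{\log N_i}\Big)\le30\delta+120J_n(\delta).
\]
The remainder terms add up to $R_q(\Psi_f)$, where $\Psi_f=\sum_s\phi_s\circ g_{s,f}$. We have $|\Psi_f|\le\bar F$, and we claim that
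\[
|\Psi_f(x)-\Psi_f(y)|\le\sum_s|g_{s,f}(x)-g_{s,f}(y)|\le\sum_{i=s_0}^S|h_{i,f}^-(x)-h_{i,f}^-(y)|.
\]
To see the second inequality, raise the $i$-th entry of a finite sequence by $t\ge0$. Its running maxima rise by amounts in $[0,t]$ that are zero before $i$ and non-increasing from $i$ on. So their increments change by at most $2t$ in total absolute value. Changing the entries one at a time proves the claim.

Since $S\le2\log(eK)$, it follows that $\Psi_f/2\in\Lambda_{\log(eK)}$. There are finitely many $\Psi_f$, so \eqref{R} and (D) give $\EE\max_f|R_q(\Psi_f)|\to0$. The last term of \eqref{chain} is nonnegative, so \eqref{CS} gives $-Z_n(\bar f-\ell_{S,f})\le\sqrt K\eps_S\le K^{-1/2}$.

The same argument applies to $-\bar f$ and the functions $-h_{s,f}^+$. We obtain a random variable $\Xi_n\ge0$ such that
\begin{equation}\label{sandwich}
Z_n(h_{s_0,f}^-)-\Xi_n\le Z_n(\bar f)\le Z_n(h_{s_0,f}^+)+\Xi_n\qquad\text{for all }f\in\mc F,
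\end{equation}
and $\EE\,\Xi_n\le C(\delta+J_n(\delta))+o(1)$, with an absolute constant $C$.

\smallskip\noindent{\it Step 2: a tail bound for single functions.}
For all $x,\eta>0$,
\begin{equation}\label{gauss}
\limsup_{n\to\infty}\ \sup\big\{\PP(|Z_n(h)|>\eta):h\in\Lambda_{n,1},\ \mu_n(h^2)\le x^2\big\}\le4e^{-\eta^2/(8x^2)} .
\end{equation}
Indeed, take any sequence $h_n$ of such functions, and split $Z_n(h_n)$ into the sums over even and over odd blocks. By (T.2),
\[
\mu(h_n^2\ind\{|h_n|>\eps\sqrt K\})\le\sqrt K\,\mu(F\ind\{F>\eps\sqrt K\})\to0,
\]
and $|\EE h_n(Y_n)|\le px\to0$. So Lindeberg's condition holds. By Lemma~\ref{cf}(a), every subsequence has a further subsequence along which each of the two sums converges to a centered normal law, possibly degenerate, of variance at most $x^2$. This gives \eqref{gauss}.

\smallskip\noindent{\it Step 3: conclusion.}
By (T.3) there is $\delta'>0$ such that, for large $n$, $\rho(f,g)<\delta'$ implies $\mu((f-g)^2)\le\delta^2$. For such $f$ and $g$, the function $h=(h_{s_0,f}^+-h_{s_0,g}^-)/2$ lies in $\Lambda_1$ and satisfies $\mu(h^2)\le4\delta^2$. By \eqref{sandwich},
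\[
Z_n(\bar f)-Z_n(\bar g)\le2Z_n(h)+2\Xi_n .
\]
The number of these functions $h$ is at most $N_{s_0}^2\le\exp(2J_n(\delta)^2/\delta^2)$. Put $J(\delta)=\limsup_nJ_n(\delta)$. Then \eqref{gauss} and Markov's inequality give
\[
\limsup_{n\to\infty}\PP^*\Big(\sup_{\rho(f,g)<\delta'}|Z_n(\bar f)-Z_n(\bar g)|>4\eta\Big)\le4\exp\Big(\frac{2J(\delta)^2-\eta^2/32}{\delta^2}\Big)+\frac{C(\delta+J(\delta))}\eta .
\]
By (T.4$^*$), the right side tends to zero as $\delta\downarrow0$. This is asymptotic equicontinuity. Together with total boundedness and Theorem~\ref{T1}, it implies weak convergence \citep[Theorems 1.5.4 and 1.5.7]{VW}. \fin

\subsection{Proof of Corollary \ref{beta}}

Every $\psi\in\Lambda_w$ is bounded by $\sqrt K$. Hence $\gamma_w(t)\le2\sqrt K\beta_{n,t}/p$ for all $w$. By \eqref{basic}, both $\Gamma(l)$ and $\sqrt K\gamma_w(r)$ are at most $2(n/r)\beta_{n,l}$. So (D) holds with $q=1$, and (T.4$^*$) is then (T.4). \fin

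\subsection{Proof of Theorem \ref{T3}}

If $F$ is bounded, then $\sup_n\mu_n(F^\kappa)<\infty$ for every $\kappa$. In both cases, therefore, (C.1) and (T.2) follow from Markov's inequality. For (C.3), let $f_n'$ be $f$ truncated at $\pm M$, where $M=(r/l)^{1/4}$. We have $f(Y_n)=f(Y_n^{[r-l]})$ unless one of the last $l$ entries of $Y_n$ is nonzero. Hence
\[
p^{-1}\EE\big(f(Y_n)-f_n'(Y_n^{[r-l]})\big)^2\le2\mu(F^2\ind\{F>M\})+8M^2l/r\to0 .
\]
For large $n$ and all $t\ge l$ we have $\tau^*(t)\le1$. Lemma~\ref{tau} then gives
\[
\Gamma(t)\le C\tau^*(t)^{\alpha'} .
\]
Indeed, $\Gamma(t)=0$ if $\tau^*(t)=0$. Otherwise take $M=1\vee\sup F$ in the bounded case and $M=\tau^*(t)^{-\alpha/(\kappa-1)}$ in the other.

(i) Condition (D) holds with $q=m$, and Theorem~\ref{T1} applies.

(ii) Since $\tau^*(kr)\le\tau^*(l)\to0$, dominated convergence gives the hypothesis of (i). So (D) holds with $q=m$. Put $s=a\alpha'>1$, $w=\log(e/x)$ and $\eps=\eps_n(x)$. Splitting the sum in \eqref{radius} at $k=(w/\eps^2)^{1/s}$ yields $x^2\le Cw^{1/s}\eps^{2(1-1/s)}$. Therefore
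\[
\sqrt{\log N_n(\eps_n(x))}\le C\big(x^{-1}\log^{1/(2s)}(e/x)\big)^{\nu/(1-1/s)} .
\]
This bound is integrable at $0$. So (T.4$^*$) holds, and Theorem~\ref{T2} applies.

(iii) By \eqref{basic} and Lemma~\ref{tau}, (D) holds with $q=1$. Apply Theorem~\ref{T2}. \fin

\subsection{Proof of Corollary \ref{index}}

Take $\mc H_n=\mc F$ and $F=g_1$. By Example~\ref{reg}, (R$_{1/2}$) holds. For $s<t$ we have $0\le f_t-f_s\le g_t-g_s$ and $\mu(g_t-g_s)=t-s$. By H\"older's inequality,
\[
\mu((g_t-g_s)^2)\le C(t-s)^{(\kappa-2)/(\kappa-1)} .
\]
So $N_n(\eps)$ is bounded by a polynomial in $1/\eps$. Also (T.3) holds with $\rho(f_s,f_t)=\rho(g_s,g_t)=|t-s|$ and $\rho(f_s,g_t)=s+t$. Theorem~\ref{T3}(ii) applies with a small $\nu$. Finally,
\[
\sqrt K\,t\,(\widehat\theta_{n,t}-\theta_{n,t})=\frac{Z_n(f_t)-\theta_{n,t}Z_n(g_t)}{mp/K+Z_n(g_t)/(t\sqrt K)} .
\]
The denominator tends to $1$ in probability, uniformly on $[t_0,1]$. The convergence $\mu_n(f_t)\to\theta t$ is uniform by monotonicity. Slutsky's lemma ends the proof. \fin

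\subsection{Proof of Proposition \ref{ARprop}}

Put $V_i=1-X_i$ and $e_i=b-1-\xi_i$. Then $V_i=(V_{i-1}+e_i)/b$ and $X_{n,i}=(1-V_i/v)_+$. We use the last formula for all $i\in\ZZ$, and we assume $v<1/b$. Let $\mc P_i=\sigma(V_s:s\le i)$. The variable $b^uV_{i+u}-V_i$ is uniform on $\{0,\dots,b^u-1\}$ and independent of $\mc P_i$. Hence
\begin{equation}\label{return}
\PP\{V_{i+u}<v\mid\mc P_i\}\le(v+b^{-u})\,\ind\{V_i<b^uv\},\qquad u\ge0 .
\end{equation}
Iterating over ordered $\kappa$-tuples of indices gives $\mu(g_1^\kappa)\le\kappa!\,(p+2)^{\kappa-1}$ for every integer $\kappa\ge1$.

\smallskip\noindent{\it The coefficient $\tau_n^*$.}
Restart the recursion at time $i$ from an independent copy of $V_i$. The new values satisfy $|V_j-V_j^*|\le b^{i-j}$, so
\[
\EE|X_{n,j}-X_{n,j}^*|\le v^{-1}b^{i-j}\,\PP\{V_j\wedge V_j^*<v\}\le2b^{i-j}.
\]
Thus, for $W=(X_{n,j_1},\dots,X_{n,j_s})$ with $j_1\ge i+t$,
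\begin{equation}\label{far}
\tau_1(\mc P_i,W)\le2sb^{-t}.
\end{equation}
In particular $\tau^*(t)\le2b^{-t}/v$.

For short gaps we need a second bound. Let $D=\lceil\log_b(1/v)\rceil$, $\mc P=\mc P_{i-D}$ and
\[
\mc M'=\mc P\vee\sigma(X_{n,k}:i-D<k\le i)\supseteq\mc M_i,\qquad G=\{X_{n,k}=0\text{ for }i-D<k\le i\}.
\]
Let $N$ be the number of nonzero entries of $W$. If $\psi$ is $1$-Lipschitz, then $\tilde\psi=\psi(W)-\EE\psi(W)$ satisfies $|\tilde\psi|\le N+\EE N$. On $G$ we have $\EE[\tilde\psi\mid\mc M']=\EE[\tilde\psi\ind_G\mid\mc P]/\PP(G\mid\mc P)$. Therefore
\begin{align*}
\tau_1(\mc M',W)&\le\EE\sup_\psi|\EE[\tilde\psi\ind_G\mid\mc P]|+\EE[(N+\EE N)\ind_{G^c}]\\
&\le\tau_1(\mc P,W)+2\EE[(N+\EE N)\ind_{G^c}].
\end{align*}
By \eqref{far}, $\tau_1(\mc P,W)\le2svb^{-t}$. By \eqref{return}, $\EE N\ind_{G^c}\le sv(Dv+2b^{-t})$. Also $\EE N\,\PP(G^c)\le sDv^2$. So
\[
\tau^*(t)\le6b^{-t}+4Dv\le6b^{-t}+C\sqrt v .
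\]
Use this bound if $v<b^{-t/2}$, and the first bound otherwise. This gives $\tau^*(t)\le Cb^{-t/4}$. The dependence assumptions of Corollary~\ref{index} follow, with $l_n=\lfloor\sqrt{r_n}\rfloor$.

\smallskip\noindent{\it The covariances.}
If $V_i<v$, then $e_i=0$ and $V_{i-1}=bV_i$. A run of excesses ends at $i$ exactly on the event $E_i=\{V_i<v,\ e_{i+1}\ne0\}$. This event has probability $\theta v$, and given $E_i$ the variable $y=V_i/v$ is uniform on $(0,1)$. On that run, $f_t$ and $g_t$ take the values
\[
f_t^\circ(y)=\ind\{y<t\},\qquad g_t^\circ(y)=\sum_{k\ge0}\ind\{b^ky<t\}.
\]
Let $h$ be a product of two members of $\mc F$, and let $h^\circ$ be the corresponding product. Put $T=\sum_{i=1}^{r-1}\ind_{E_i}h^\circ(V_i/v)$. Then $h(Y_n)=T$, unless the first or the last entry of $Y_n$ is nonzero, or some $E_i$ is followed by another excess in the block. On $E_i$ we have $V_{i+1}\ge1/b$. So by \eqref{return} each later excess has conditional probability at most $(1+b)v$. The exceptional event thus has probability at most $2v+(1+b)p^2=o(p)$. Moreover
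\[
\EE h(Y_n)^2\le\EE g_1(Y_n)^4=O(p),
\]
\[
\EE T^2\le\EE\Big[g_1(Y_n)\sum_{i=1}^{r-1}\ind_{E_i}h^\circ(V_i/v)^2\Big]\le\EE g_1(Y_n)^3+p\int_0^1(h^\circ)^4=O(p).
\]
By the Cauchy--Schwarz inequality, $\EE|h(Y_n)-T|=o(p)$. Hence $\mu(h)\to\theta\int_0^1h^\circ$. Products of means are $O(p^2)$, so (C.2) holds with $c(f,g)=\theta\int_0^1f^\circ g^\circ$. This is the covariance of $Z(f)=\sqrt\theta\int_0^1f^\circ\,d\mathbb B$.

Taking $h=f_t^2$ shows that $\theta_{n,t}\to\theta$. Finally, $c(f_1,f_1)=\theta$, $c(f_1,g_1)=1$ and $c(g_1,g_1)=(b+1)/(b-1)$, which gives the stated variance. \fin

\subsection{Proof of Theorem \ref{T4}}

Both arrays come from a Poisson cluster process, and it suffices to define them for large $n$. Fix finitely many finite sets $S\subset\{0,1,\dots\}$ containing $0$, called shapes. Give them weights $\pi_S\ge0$ with sum $1$ and heights $\delta_S\in(0,1]$. Let $v'=-\log(1-v)$, so that $v'\sim v$ and $v'\le2v$. Independently for each $i\in\ZZ$ and each shape $S$, place a Poisson number of copies of $i+S$, with mean $v'\pi_S/|S|$. We call these copies \emph{trains}. Let $X_{n,j}$ be the largest height of a train containing $j$, and $0$ if there is none.

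The row is stationary. The number of trains containing $j$ is Poisson with mean $v'$, so $\PP\{X_{n,j}\ne0\}=v$. Resampling the trains that start at or before $i$ gives a copy of the row that is independent of $\mc M_i$. The two rows differ at $j\ge i+t$ by at most the sum of the heights of the old and the new resampled trains containing $j$. Hence
\begin{equation}\label{train}
\tau^*(t)\le4\sum_{S:\ \max S\ge t}\pi_S\delta_S .
\end{equation}
Our functionals depend only on the positions of the nonzero entries. By Example~\ref{reg} with $t_h=0$, (R$_\alpha$) holds if
\begin{equation}\label{height}
\sum_{S:\ \delta_S<z^{1-\alpha}}\pi_S\le z^\alpha\qquad\text{for all }z>0 .
\end{equation}

\smallskip\noindent{\it Part (a).}
Let $L_n=\lceil K^{1/4}\rceil$ and $\eta_n=(\sum_{1\le k<L_n}t_k^\alpha)^{-1/2}$, so that $\eta_n\to0$. Put $\Pi_0=1$, $\Pi_k=\eta_nt_k^\alpha$ for $1\le k<L_n$, and $\Pi_k=0$ for $k\ge L_n$. For $1\le L\le L_n$ use the shape $\{0,r,\dots,(L-1)r\}$, with weight $\pi_L=\Pi_{L-1}-\Pi_L$ and height $\Pi_{L-1}^{(1-\alpha)/\alpha}$.

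The sum in \eqref{height} is empty if $\alpha=1$. Otherwise it runs over the $L$ with $\Pi_{L-1}<z^\alpha$, and it telescopes. So \eqref{height} holds. By \eqref{train}, $\tau^*(kr)\le4\Pi_k^{1/\alpha}\le4\eta_n^{1/\alpha}t_k$ and $\tau^*(l)\le4\Pi_1^{1/\alpha}\to0$.

Let $f(x)=\ind\{x\neq0\}$. A train meets a block in at most one point. So the number $N_j$ of trains meeting block $j$ is Poisson with mean $rv'$, and (C.2) holds with $c(f,f)=1$. Write
\[
\sum_{j\le m}f(Y_j)=\sum_{j\le m}N_j-G,\qquad G=\sum_{j\le m}(N_j-1)_+ .
\]
For a possible train $x$, let $\lambda_x$ be its Poisson mean and $\ell_x\le L_n$ the number of blocks $1,\dots,m$ that it meets. Then $\sum_jN_j$ is a linear combination of independent Poisson variables with coefficients $\ell_x$. Since $L_n=o(m)$, its variance is
\[
V=\sum_x\lambda_x\ell_x^2\sim K\sum_LL\pi_L=K\sum_{k\ge0}\Pi_k=K(1+1/\eta_n).
\]
Since $L_n=o(\sqrt V)$, the standardized sum is asymptotically standard normal.

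The Poincar\'e inequality for Poisson variables \citep[Theorem 18.7]{LP} states that $\Var G\le\sum_x\lambda_x\EE(D_xG)^2$, where $D_xG$ is the change in $G$ caused by adding the train $x$. Here $D_xG$ is the number of already occupied blocks that $x$ meets. So $\EE(D_xG)^2\le\ell_x^2rv'$, and $\Var G=o(V)$. It follows that $\sqrt{\eta_n}\,Z_n(f)$ converges in law to $\mc N(0,1)$. Thus $|Z_n(f)|\to\infty$ in probability.

\smallskip\noindent{\it Part (b).}
Take $v_n=n^{\nu/4-1}$, $r_n=\lceil K\rceil$ and $l_n=\lceil\sqrt K\rceil$. Then (B.1) holds, $Kp\to0$ and $r=O(p^{-\nu})$. Put
\[
\Pi=K^{-1/2}\log K,\qquad L=\lfloor\Pi^{-1/(a\alpha)}\rfloor,\qquad N=\lceil\Pi^{-\nu}\rceil .
\]
Note that $N=o(r)$, $L=o(m)$ and $p=o(\Pi)$. Use the shape $\{0\}$, with weight $1-\Pi$ and height $1$. For each $1\le u\le N$ use also the long shape
\[
\{2rk,\ 2rk+u:\ 0\le k<L\},
\]
with weight $\Pi/N$ and height $\Pi^{(1-\alpha)/\alpha}$. Then \eqref{height} holds. By \eqref{train}, $\tau^*(t)\le4\Pi^{1/\alpha}\le4L^{-a}$ for $t\ge1$, and $\tau^*(t)=0$ for $t\ge2Lr$. This gives all the claims on $\tau^*$.

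Let $|x|_c$ be the length of the core of $x$, with $|0|_c=0$. Let $\mc F$ consist of the functionals $f_A(x)=\ind\{|x|_c\in A\}$, $A\subseteq\{1,2,\dots\}$. A block meets at most one pair of any long train, and it meets two or more trains with probability at most $2p^2$. Hence
\[
\mu(|x|_c=1)\to1,\qquad\mu(|x|_c>1)\le3\Pi,\qquad\mu(|x|_c>N+1)\le2p .
\]
So (C.2) and (T.3) hold, with $c(f_A,f_B)=\ind_A(1)\ind_B(1)$ and $\rho(f_A,f_B)=|\ind_A(1)-\ind_B(1)|$.

Prescribing $A\cap[1,M]$ gives $2^M$ brackets with endpoints in $\mc F$ and squared size $\mu(|x|_c>M)$. Take $M=1$ if $\eps^2\ge3\Pi$, $M=N+1$ if $2p\le\eps^2<3\Pi$, and $M=r$ if $\eps^2<2p$. In each case $\log N_n(\eps)\le C\eps^{-2\nu}$ for $\eps\le1$.

Call a long train good if it lies in $[1,mr]$ and each of its pairs lies within a block. The number of good trains is Poisson, with mean asymptotic to
\[
\lambda=\frac{K\Pi}{2L}\sim\frac12\,\Pi^{-(1-1/(a\alpha))}\log^2K .
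\]
By the assumptions on $a$ and $\nu$, $\lambda\to\infty$ and $\lambda=o(N)$. With probability tending to one there are at least $\lambda/2$ good trains and, since $mp^2\to0$, no block meets two trains. On this event select $\lceil\lambda/2\rceil$ good trains, and let $A$ be the set of their values $u+1$. Then
\[
\sum_jf_A(Y_j)\ge L\lambda/2=K\Pi/4 .
\]
On the other hand, every fixed $A\subseteq\{2,\dots,N+1\}$ with $|A|\le\lambda$ satisfies $\mu(f_A)\le2\Pi\lambda/N+2p=o(\Pi)$. Therefore
\[
\sup_{f\in\mc F}Z_n(f)\ge\big(\tfrac14-o(1)\big)\sqrt K\,\Pi=\big(\tfrac14-o(1)\big)\log K
\]
with probability tending to one. \fin

\end{document}
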